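# Fundamental limits of decentralized continual learning: A characterization by higher-order Cheeger constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $K$ agents learns a sequence of tasks, and each agent can carry only $m$ model-sized vectors from one task to the next. For randomly filled replay buffers, Zgheib, Antonini, and Nassif recently obtained a factor-$K$ benefit from cooperation. We determine the smallest error that *any* strategy can achieve, on *every* connected graph with prescribed link capacities. Consider high-dimensional ridge regression with $D$ samples per agent and task, and an effective number $T$ of tasks. Up to polylogarithmic factors, the minimax mean-square distance to the joint minimizer is

$$\frac1{KDT}+\frac1{K^2}\max_{1\le j\le K}\frac{j}{m^2+T\,h_j(m+h_j)},$$

where $h_j$ is the $j$-th order Cheeger constant of the network. The lower bound holds for all nondegenerate smooth convex generalized linear losses, and the upper bound extends to those with a convergent power series. Cooperation can therefore reduce the error due to memory by a factor $K^2$. The role of the topology is not captured by the spectral gap: a planar grid is as good as a bounded-degree expander, whereas a ring can be polynomially worse.

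**Index Terms.** Continual learning, decentralized learning, minimax bounds, memory–communication trade-off, Cheeger constants.

## I. Introduction

A device that learns from a long sequence of tasks must discard most of what it observes. In a network, it can protect a piece of information by keeping it or by sending it to a neighbor. Both options are limited, and the neighbor has its own data to protect. This paper asks how accurately the network as a whole can remember.

In *decentralized learning*, agents minimize an aggregate risk through exchanges with their neighbors [2]. The limits imposed by finite link capacities have been studied for function computation [3], [4] and for optimization [5]. These works do not restrict what an agent may retain over time.

In *continual learning*, retention is the main constraint. For a single learner, memory lower bounds are known in the PAC model [6], and low-rank memories have been studied for linear and logistic regression [7], [8]. For ridge regression, the Frequent Directions sketch [9] gives squared error $O(1/m^2)$ with $m$ stored vectors [10]. Related sketching lower bounds appear in [11].

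Zgheib, Antonini, and Nassif [1] combine the two settings. Their agents store each sample with probability $p$ and run diffusion on a weighted sum of current and replayed risks. They bound the error due to memory by $O(1/(KDp))$, compared with $O(1/(Dp))$ without cooperation. This leaves open whether the factor $K$ is the best possible, how much communication is needed, and which property of the graph matters.

The closest results on these questions come from distributed streaming. Randomized covariance sketches save communication when all agents report to a coordinator [12]. For tracking item frequencies, Huang, Yi, and Zhang [13] bound the product of communication and memory per site from below. Both works use a star whose center has unlimited memory. Mergeable summaries have also been run on general graphs with bounded memory [14], with each summary fitting in one node. In our problem, the best summary is far too large for any single agent.

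We answer the three questions up to polylogarithmic factors. Sec. II formulates the problem and describes a strategy in which older tasks are stored jointly by larger groups of agents. Sec. III bounds its error and shows that no strategy does better. Sec. IV evaluates the result on specific topologies. To our knowledge, this is the first minimax characterization of continual learning over general networks.

The strategy uses merge-and-reduce [15], unbiased sampling of eigenvalues [12], [16], [17], and Räcke's graph decomposition [18], [19]. The lower bound uses the rectangle property of protocols [20] and a division of time into windows, in the spirit of [13], [21]. Our contribution is to show that the resulting bounds can be made to meet on every graph, and to identify the quantity at which they meet.

**Notation.** The indices $k$ and $v,t$ refer to agents and tasks. The operator $\mathrm{col}\{\cdot\}$ stacks vectors, and $e_i$ is the $i$-th basis vector. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on the loss and on the parameters $\rho,R$ below. The symbol $\widetilde\Theta$ also hides powers of $\log(Mt)$.

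## II. Problem formulation and decentralized continual-learning strategy

**(Problem setup).** The agents $1,\ldots,K$ form a connected undirected graph. During task $v$, agent $k$ observes $D$ samples $x=(u,d)$, with regressor $u\in\mathbb R^M$, $\|u\|\le1$, and label $d$. Their distribution is unknown, fixed in advance, and may depend on $k$ and $v$. All samples are independent. For a loss $q$ and a constant $\rho>0$, the risk is

$$J_{k,v}(w)=\mathbb E\,q(u^\top w,d)+\frac\rho2\|w\|^2. \tag{1}$$

The main example is the mean-square-error (MSE) network, for which $q(s,d)=\frac12(s-d)^2$ and $|d|\le1$.

**(Multi-objective cost formulation).** Fix $t\ge2$ and a retention parameter $\lambda\in[1/2,1]$. As in [1, Sec. IV], the target after task $t$ is the minimizer $w_t^\star$ of

$$J_t^{\rm glob}(w)=\frac1{KT}\sum_{k=1}^K\sum_{v=1}^t\lambda^{t-v}J_{k,v}(w),\qquad T\triangleq\sum_{v=1}^t\lambda^{t-v}. \tag{2}$$

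**(Memory and communication constraints).** Let $m\ge1$ be an integer, and give each link $e$ a capacity $c_e\ge1$. An *$(m,c)$-strategy* is any procedure that obeys the following rules.

1. During a task, each agent has access to its $D$ current samples and may compute without restriction.
2. Neighbors exchange bits over any number of rounds, on a schedule that does not depend on the data. Link $e$ carries at most $c_eM$ bits per task.
3. At the end of task $v$, agent $k$ outputs an estimate $w_{k,v}$ and erases everything except a state of $mM$ bits.

The agents know the graph and the task index, and they share a source of randomness. The state may hold samples, regularizers, model parameters, or anything else. Given a known radius $R>0$, define

$$\mathcal E_t(m,c)\triangleq\inf\ \sup\ \frac1K\sum_{k=1}^K\mathbb E\|w_t^\star-w_{k,t}\|^2. \tag{3}$$

The infimum is over $(m,c)$-strategies, and the supremum is over distributions with $\|w_t^\star\|\le R$. The distance in (3) is the strategy-dependent term in the bound of [1] on the average mean-square deviation across tasks.

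**(Higher-order Cheeger constants).** Let $c(S)$ be the total capacity of the links with exactly one endpoint in $S$. Following [22], with sets measured by their cardinality, let

$$h_j\triangleq\min_{S_1,\ldots,S_j}\ \max_{1\le i\le j}\frac{c(S_i)}{|S_i|}, \tag{4}$$

where the sets are nonempty and disjoint. Thus $0=h_1\le\cdots\le h_K$. The central quantity of the paper is

$$\Phi\triangleq\frac1{K^2}\max_{1\le j\le K}\frac{j}{m^2+T\,h_j(m+h_j)}. \tag{5}$$

**(Groups of agents).** We use the following theorem.

**Räcke's theorem** [18], [19]. *Every connected undirected graph with positive capacities has a family $\mathcal H$ of vertex sets, formed by $H=O(\log 2K)$ successively finer partitions, with the following property. Suppose that point-to-point demands are given and that, for each $S\in\mathcal H$, the total demand with exactly one endpoint in $S$ is at most $c(S)$. Then all demands can be routed simultaneously, as fractional flows, with load at most $\Gamma c_e$ on each link $e$, where $\Gamma=O(\log^42K)$.*

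Number the agents so that each set in $\mathcal H$ is an interval. For each integer *level* $\ell\ge-\lceil\log_2K\rceil$, define

$$\tau_\ell=2^{\max\{\ell,0\}},\qquad r_\ell=m\,2^{\max\{-\ell,0\}}. \tag{6}$$

At level $\ell$, each agent will exchange $O(r_\ell)$ vectors every $\tau_\ell$ tasks. Call $S\in\mathcal H$ a *bottleneck* at this level if $c(S)<|S|r_\ell/\tau_\ell$.

Cut the list $1,\ldots,K$ at both ends of every bottleneck. If $\ell<0$, also cut after the positions $\lfloor iK2^\ell\rfloor$, $i=1,\ldots,2^{-\ell}$. The resulting intervals are the *groups* of level $\ell$, and they form a partition $\mathcal P_\ell$. At the lowest level the groups are singletons. As $\ell$ increases, cuts only disappear, so the partitions are nested.

**(Memory construction).** For the MSE network, set $\psi(x)=\mathrm{col}\{u,d\}$ and $f(w)=\mathrm{col}\{w,-1\}$. Then $q'(u^\top w,d)=\psi(x)^\top f(w)$, where the derivative is in the first argument. Lemma 1 below supplies such maps for other losses.

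Associate with each sample the vector $z=\mathrm{col}\{u,\psi(x)\}\in\mathbb R^N$, where $N=2M+1$. The network will store an approximation of

$$X_t=\frac1{KDT}\sum_{k=1}^K\sum_{v=1}^t\sum_{i=1}^D\lambda^{t-v}z_{k,v,i}z_{k,v,i}^\top. \tag{7}$$

The basic operation reduces a matrix $F$ to $n$ columns. It is a variant of the sampling rule in [17]. Let $\sigma_i$ be the nonzero eigenvalues of $F^\top F$, let $p_i$ be corresponding orthonormal eigenvectors, and let $\theta=\|F\|_F^2$. Draw a fresh shared variable $U$, uniform on $[0,1)$, and put

$$s_i=\frac n\theta(\sigma_1+\cdots+\sigma_i),\qquad n_i=\lfloor s_i+U\rfloor-\lfloor s_{i-1}+U\rfloor. \tag{8}$$

The $n_i$ are nonnegative integers with sum $n$. Define $\mathrm{Red}(F,n)$ as the matrix with columns $\sqrt{\theta n_i/(n\sigma_i)}\,Fp_i$, for $n_i>0$, padded with zeros to $n$ columns. Set $\mathrm{Red}(0,n)=0$.

A *box* of level $\ell$ is a product $S\times I$, where $S\in\mathcal P_\ell$ and $I=\{(i-1)\tau_\ell+1,\ldots,i\tau_\ell\}$ is a block of tasks. Its *children* are the boxes of level $\ell-1$ that it contains. Each box has an input $F$ and a *summary* $V$:

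- At the lowest level, the box $\{k\}\times\{v\}$ has input $F=D^{-1/2}[z_{k,v,1},\ldots,z_{k,v,D}]$.
- At other levels, $F$ places side by side the matrices $\lambda^{(\max I-\max I')/2}V'$, where $V'$ is the summary of the child $S'\times I'$.
- The summary is $V=\mathrm{Red}(F,|S|r_\ell)$, with entries truncated toward zero to multiples of $2^{-b}$. Its rows are divided evenly among the agents of $S$.

Here $b$ is a sufficiently large multiple of $\lceil\log_2(Mt)\rceil$. A box is *live* if its summary is complete and that of its parent is not. At the end of task $t$, the live boxes partition $\{1,\ldots,K\}\times\{1,\ldots,t\}$, and the memory represents

$$\widehat X_t=\frac1{KT}\sum_{\text{live boxes}}\lambda^{t-\max I}\,VV^\top. \tag{9}$$

**(Collaborative decentralized learning).** Let $\delta$ be the curvature bound in Assumption 1 below, and let $\Pi$ be the projection onto the ball $\|w\|\le R$.

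---

**Algorithm 1: Continual learning with hierarchically pooled memory**

Set $\mu=1/(\rho+\delta)$ and $n_0=\lceil\ln(Mt)/(\mu\rho)\rceil$. Maintain $n_0$ copies of the memory, built from the same data with independent randomness. During each task:

1. **Storage step.** Compute the summaries of levels $\ell\le0$ for this task, from the lowest level upward.
2. **Merging step.** For $\ell\ge1$, the summaries of the block ending at task $v$ are computed during tasks $v+2^\ell-1,\ldots,v+2^{\ell+1}-2$. Advance these computations as described in Appendix B. Erase each child once its parent is complete.
3. **Learning step** (written for task $t$). Starting from $w_0=0$, compute along a spanning tree, for $i=1,\ldots,n_0$,
$$w_i=\Pi\Big(w_{i-1}-\mu\rho w_{i-1}-\mu\,[I_M\ \ 0]\,\widehat X_t^{(i)}\,\mathrm{col}\{0,f^{(i)}(w_{i-1})\}\Big), \tag{10}$$
where the superscript denotes the copy. Every agent outputs $w_{n_0}$.

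---

## III. Network minimax mean-square error

### A. Conditions on the losses

**Assumption 1** (Smoothness and nondegeneracy). *Each function $q(\cdot,d)$ is convex and twice differentiable, with $|q'(s,d)|\le G$ and $q''(s,d)\le\delta$ for $|s|\le R$. Some label $d_0$ satisfies $q'(0,d_0)\ne0$ and $q''(0,d_0)>0$.*

**Assumption 2** (Power series). *For $|s|\le R$, we have $q'(s,d)=\sum_{p\ge0}g_p(d)s^p$, where $\sum_pR^p\sup_d|g_p(d)|\le G$.*

Both assumptions hold for the MSE loss and for the Poisson loss with bounded labels, for any $R$. They hold for the logistic loss when $R<\pi$. The lower bound uses only Assumption 1.

**Lemma 1** (Factorization of the gradient). *Under Assumption 2, there are random maps $\psi$ and $f$, with values in $\mathbb R^{M+1}$ of norm $O(1)$, such that for every sample $x$ and every $\|w\|\le R$,*

$$\mathbb E\big|\psi(x)^\top f(w)-q'(u^\top w,d)\big|^2\lesssim\varepsilon_M.$$

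*Here $\varepsilon_M=0$ for the MSE loss, and $\varepsilon_M=1/M$ otherwise.*

*Proof.* See Appendix A. ∎

### B. Mean-square-error analysis

**Lemma 2** (Accuracy and cost of the pooled memory). *Let $M\ge K^2m$. Conditionally on the vectors $z_{k,v,i}$, every fixed $y\in\mathbb R^N$ satisfies*

$$\mathbb E\|(\widehat X_t-X_t)y\|^2\lesssim\log(2K)\log(Kt)\,\Phi\,\|y\|^2. \tag{11}$$

*Up to task $t$, one copy of the memory requires $O(mMb\log t)$ bits of state per agent, and $O(c_eMb\,\Gamma\log(Kt))$ bits per task on link $e$.*

*Proof.* See Appendix B. ∎

**Theorem 1** (Achievable error). *Let Assumptions 1 and 2 hold, and let $M\ge K^2m$. There is an integer $L=O(\log^7(Mt))$ such that Algorithm 1 is an $(Lm,Lc)$-strategy over the first $t$ tasks. Whenever $\|w_t^\star\|\le R$, every agent satisfies*

$$\mathbb E\|w_t^\star-w_{k,t}\|^2\lesssim\frac1{KDT}+\log(2K)\log(Kt)\,\Phi+\varepsilon_M. \tag{12}$$

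*Proof.* See Appendix C. ∎

The converse starts from a simple observation. Over $\tau$ consecutive tasks, a set $S$ can pass on only $(m|S|+\tau c(S))M$ bits about its data. We place independent information in many such regions of agents and tasks, and show that their errors add even though the regions interact.

**Theorem 2** (Lower bound for all strategies). *Let Assumption 1 hold, and let $M\ge200Km\log_2(2K)$. Then*

$$\mathcal E_t(m,c)\gtrsim\frac1{KDT}+\frac{\Phi}{\log(2K)}. \tag{13}$$

*This remains true if, as in [1], the risks of all agents must share a minimizer within each task.*

*Proof.* See Appendix D. ∎

**Corollary 1** (Minimax error). *Let Assumptions 1 and 2 hold, with $M\ge200K^2m$ and with $m$ and all $c_e$ at least $L$. For losses other than the MSE loss, assume also that $M\ge K^2m^2$. Then, on every connected graph,*

$$\boxed{\ \mathcal E_t(m,c)=\widetilde\Theta\left(\frac1{KDT}+\frac1{K^2}\max_{1\le j\le K}\frac{j}{m^2+T\,h_j(m+h_j)}\right).\ } \tag{14}$$

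*Proof.* Apply Theorem 1 with memory $\lfloor m/L\rfloor$ and capacities $c_e/L$. This increases $\Phi$ by a factor of at most $4L^2$. Moreover, $\varepsilon_M\le(Km)^{-2}\le\Phi$. Theorem 2 gives the other direction. ∎

## IV. Impact of collaboration and topology on continual learning

The definition (5) gives

$$\frac1{K^2m^2}\le\Phi\le\frac1{Km^2},$$

whereas $\Phi=1/m^2$ for a single agent. The benefit of cooperation therefore lies between $K$ and $K^2$. The next lemma locates it for common topologies.

**Lemma 3** (Benefit of collaboration). *Let all links have the same capacity $c$.*

*(a) On every connected graph,*

$$\Phi\le\frac1{(Km)^2}+\frac1{K(m^2+Tcm)}. \tag{15}$$

*The ring attains this bound up to a constant factor.*

*(b) Suppose that the degrees are at most $\Delta$, and that each set of $s\le K/2$ agents has at least $\kappa\sqrt s$ boundary links. Then, with constants depending on $\Delta$ and $\kappa$,*

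$$\Phi\asymp\frac1{(Km)^2}+\frac1{K(m^2+Tcm+Tc^2)}. \tag{16}$$

*This covers square grids and bounded-degree expanders.*

*Proof.* See Appendix E. ∎

We draw the following conclusions under the conditions of Corollary 1.

**(Quadratic benefit).** Diffusion sends one vector per sample over each link, which corresponds to $c\ge D$. Already for $c\ge D/m$, the last term of (15) is at most $1/(KDT)$. Hence, on every connected graph,

$$\mathcal E_t(m,c)=\widetilde\Theta\left(\frac1{KDT}+\frac1{(Km)^2}\right). \tag{17}$$

The network then performs like one learner that owns all the data and all the memory. Up to logarithmic factors, $\sqrt{DT/K}$ vectors per agent are necessary and sufficient to match a learner with unlimited memory. The lower bound in (17) holds even when all agents have identical distributions (see Appendix D).

**(Comparison with replay).** No rule for selecting or weighting samples gives the replay objective this rate. Suppose that an MSE network stores $n\le M/2$ samples in total. Let all labels equal one and let the current regressors be zero. Let the past regressors be uniform on $\{\eta e_1,\ldots,\eta e_{2n}\}$, where $\eta=\min\{1,\rho R\}$.

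The first $2n$ entries of $w_t^\star$ then equal $\omega\eta/(2n\rho+\omega\eta^2)$, where $\omega=1-1/T\ge1/3$. The minimizer of the current risk plus any nonnegative combination of stored losses vanishes on at least $n$ of these entries. Its squared error is therefore $\gtrsim1/n$, which is $1/(Km)$ for $m$ samples per agent.

**(Bandwidth and topology).** When $c\le m$, all connected graphs of bounded degree have the same $\Phi$ up to constants. This follows from (15) and the choice $j=K$ in (5). Differences appear when links are faster. For large $K$, the full benefit $\Phi\asymp(Km)^{-2}$ is reached exactly under the following conditions.

| Topology | Condition on the link capacity |
|---|---|
| Ring | $c\gtrsim mK/T$ |
| Square grid or bounded-degree expander | $c\gtrsim m\min\{K/T,\sqrt{K/T}\}$ |

The spectral gap does not determine these conditions. Compare an $a\times a$ grid with a graph formed by attaching $a$ paths, of $a$ agents each, to one center. Both have $K\asymp a^2$ and a Laplacian gap of order $1/K$. Take $c=am$ and $T=O(1)$. The grid has $\Phi\asymp(Km)^{-2}$. In the second graph the paths show that $h_a\le m$, so $\Phi\gtrsim\sqrt K\,(Km)^{-2}$.

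## V. Conclusion

We determined, up to polylogarithmic factors, the minimax error of decentralized continual learning in terms of memory, link capacities, and the number of tasks. The graph enters only through its higher-order Cheeger constants, and the benefit of cooperation can be quadratic in the number of agents.

The upper bound uses knowledge of the graph and shared randomness, and it carries no privacy guarantee. For nonquadratic losses, we do not claim that it is computationally efficient. It remains open whether (14) holds for dimensions between $Km$ and $K^2m$, and whether a diffusion rule with only local knowledge of the graph can attain it.

## Appendix A: Proof of Lemma 1

The MSE case was given in Sec. II. For other losses we compress the tensor expansion of the power series, an idea familiar from random features for dot-product kernels [23].

Let $\bar g_p=\sup_d|g_p(d)|$. Keep finitely many indices with $\bar g_p>0$, so that the omitted terms $\bar g_pR^p$ sum to at most $G/\sqrt M$. Over the retained indices, define

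$$\psi_0(x)=\mathrm{col}\big\{g_p(d)(R^p/\bar g_p)^{1/2}u^{\otimes p}\big\},\qquad f_0(w)=\mathrm{col}\big\{(\bar g_p/R^p)^{1/2}w^{\otimes p}\big\}.$$

Both vectors have norm at most $\sqrt G$, and their inner product is the truncated series.

Let $\Omega$ have $M+1$ rows and independent $\mathcal N(0,1/(M+1))$ entries. Then $(\Omega\psi_0)^\top\Omega f_0$ has mean $\psi_0^\top f_0$ and variance at most $2G^2/M$. Define $\psi$ and $f$ by projecting $\Omega\psi_0$ and $\Omega f_0$ onto the ball of radius $\sqrt G$.

Each projection moves its argument by at most $\sqrt G\,|\chi/(M+1)-1|$, where $\chi$ is chi-squared with $M+1$ degrees of freedom. This quantity has $L^4$ norm $O(M^{-1/2})$, and $\|\Omega f_0\|$ has $L^4$ norm $O(1)$. By Hölder's inequality, the projections change the inner product by $O(M^{-1/2})$ in $L^2$. ∎

## Appendix B: Proof of Lemma 2

**Size and number of the groups.** For $\ell<0$, a group has at most $\lceil K2^\ell\rceil\le2K2^\ell$ agents. Hence, at every level,

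$$|S|r_\ell\le2Km. \tag{18}$$

Let $j_\ell$ be the largest $j$ with $h_j\le r_\ell/\tau_\ell$. The bottlenecks in any one of the $H$ partitions are disjoint, so there are at most $j_\ell$ of them. Counting cuts gives

$$|\mathcal P_\ell|\le2Hj_\ell+r_\ell/m.$$

Since $m\le r_\ell$ and $\tau_\ell\ge1$, we also have

$$m^2+Th_{j_\ell}(m+h_{j_\ell})\le3r_\ell^2\max\{1,T/\tau_\ell\}.$$

Together with $1/m^2\le K^2\Phi$, these two bounds yield

$$\frac{|\mathcal P_\ell|}{K^2r_\ell^2}\min\Big\{1,\frac{\tau_\ell}T\Big\}\le(6H+1)\Phi. \tag{19}$$

**One reduction.** The vectors $Fp_i/\sqrt{\sigma_i}$ are orthonormal eigenvectors of $FF^\top$. If $W=\mathrm{Red}(F,n)$, then $WW^\top$ is obtained from $FF^\top$ by replacing each $\sigma_i$ with $\theta n_i/n$. By (8), $n_i$ has mean $n\sigma_i/\theta$ and differs from its mean by less than one. Therefore

$$\|W\|_F=\|F\|_F,\qquad\mathbb E[WW^\top\mid F]=FF^\top,\qquad\|WW^\top-FF^\top\|\le\frac{\|F\|_F^2}n. \tag{20}$$

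**Accuracy.** Let $\zeta=O(1)$ bound $\|z\|^2$. Truncation does not increase the Frobenius norm. By (20) and induction on the level, every box satisfies

$$\|V\|_F^2\le\|F\|_F^2\le\zeta|S|\sum_{v\in I}\lambda^{\max I-v}. \tag{21}$$

Telescoping over the levels gives

$$\widehat X_t-X_t=\frac1{KT}\sum_{\text{completed boxes}}\lambda^{t-\max I}(VV^\top-FF^\top). \tag{22}$$

First replace each $V$ in this sum by its untruncated version $W$. By (18) and (21),

$$\|VV^\top-WW^\top\|\le2^{1-b}\sqrt{2NKm}\,\sqrt{\zeta Kt}.$$

There are $O(Kt\log(Kt))$ completed boxes. Our choice of $b$ thus makes the total change at most $1/M\le\sqrt\Phi$.

Now order the boxes so that children precede parents. Each box uses a fresh $U$, so by (20) the remaining terms are martingale differences. Put $\pi(I)=T^{-1}\sum_{v\in I}\lambda^{t-v}$. By (20) and (21), the term of a level-$\ell$ box, including its weight in (22), has norm at most $\zeta\pi(I)/(Kr_\ell)$. Over the completed blocks of that level,

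$$\sum_I\pi(I)^2\le\max_I\pi(I)\le\min\{1,\tau_\ell/T\}.$$

By orthogonality and (19), each level contributes at most $\zeta^2(6H+1)\Phi\|y\|^2$ to the mean-square error. Only $O(\log(Kt))$ levels have completed boxes, which proves (11).

**One merge.** Call $O(b)$ bits a word. By (21), a word holds exactly an entry of a summary, or a partial inner product of two columns of summaries. Each agent holds at most $2N/|S|$ rows of a summary of its group $S$, that is, $O(Mr_\ell)$ words.

The lowest level is computed locally. At any other level, the children of a box have $2|S|r_\ell\le4Km$ columns in total. The group proceeds in three phases.

1. It redistributes the entries of the children, so that each member obtains its assigned rows of all of them.
2. Each member computes the contribution of its rows to the Gram matrix of these columns. The positions in this matrix are divided evenly among the members. Each member receives and adds all contributions to its positions.
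3. Each member sends its sums to all other members.

Every member now applies the known powers of $\lambda$ to obtain $F^\top F$. It evaluates (8), with a common rule for choosing eigenvectors, and computes its own rows of $V$.

The Gram matrix has at most $16K^2m^2\le16Mr_\ell$ entries. Thus, in each phase, an agent sends, receives, and stores $O(Mr_\ell)$ words, and all its messages are addressed to its own group.

**Communication.** Split each phase into $\tau_\ell$ equal installments. Execute the $3\tau_\ell$ installments in order, three per task, for all groups of the level simultaneously. In one installment, an agent sends and receives $O(Mb\,r_\ell/\tau_\ell)$ bits.

Consider $S\in\mathcal H$. If $S$ is a bottleneck, it is a union of groups, and no demand has exactly one endpoint in it. Otherwise, that demand is

$$O(Mb\,|S|r_\ell/\tau_\ell)=O(Mb\,c(S)).$$

Räcke's theorem therefore routes the installment with load $O(Mb\,\Gamma c_e)$ on link $e$.

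The path formulation of this routing problem has at most $2K^2$ demand and capacity constraints. It therefore has a solution supported on at most $2K^2$ paths. Rounding each path flow up to whole bits adds at most $2K^2\le2c_eM$ bits per link. Each installment is delivered within one task, so relays keep nothing between tasks. The schedule is independent of the data. Summing over the levels gives the stated communication bound.

**State.** Consider a block of level $\ell\ge1$ that ends at task $v$. Its children are complete by the end of task $v+2^\ell-2$, before its merge starts. The merges of successive blocks of one level do not overlap.

A summary of level $\ell\ge0$ is erased at most $3\cdot2^\ell$ tasks after its completion, so each level has $O(1)$ live blocks. No summary of negative level survives its task. Hence an agent keeps $O(mM)$ words for each of $O(\log t)$ levels. ∎

## Appendix C: Proof of Theorem 1

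**Resources.** Let $y=\mathrm{col}\{0,f^{(i)}(w_{i-1})\}$, which every agent knows. To evaluate (10), the agents first add their contributions to $V^\top y$ along a spanning tree, for all live summaries, and broadcast the results. These summaries have $O(Km\log t)$ columns in total. The agents then add and broadcast their contributions to $\widehat X_t^{(i)}y$.

One iteration thus costs $O(M\log t)$ words per link. We truncate the summands to words and add them exactly. All agents then obtain the same iterate, and the gradient is perturbed by at most $1/M$. Since $c_e\ge1$ and there are $n_0=O(\log(Mt))$ copies and iterations, Lemma 2 gives $L=O(\log^7(Mt))$.

**Error.** Let $\widehat J$ be the cost (2) with each expectation replaced by the average over its $D$ samples. Write (10) as

$$w_i=\Pi\big(w_{i-1}-\mu\nabla\widehat J(w_{i-1})-\mu\nu_i\big).$$

The iterate $w_{i-1}$ depends only on the data and on the copies $1,\ldots,i-1$. Condition on these quantities. Lemma 1 and Minkowski's inequality bound the error from replacing $q'$ by $\psi^\top f$. After conditioning also on $\psi^{(i)}$ and $f^{(i)}$, Lemma 2 bounds the error from replacing $X_t$ by $\widehat X_t$. Since $M^{-2}\le\Phi$, we obtain

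$$\mathbb E\|\nu_i\|^2\lesssim\log(2K)\log(Kt)\,\Phi+\varepsilon_M.$$

The vector $\nabla\widehat J(w_t^\star)$ has mean zero. By independence of the samples,

$$\mathbb E\|\nabla\widehat J(w_t^\star)\|^2\le\frac{G^2}{KDT^2}\sum_{v=1}^t\lambda^{2(t-v)}\le\frac{G^2}{KDT}.$$

On the ball of radius $R$, the Hessian of $\widehat J$ lies between $\rho I_M$ and $(\rho+\delta)I_M$. The projection is nonexpansive and fixes $w_t^\star$, so

$$\|w_i-w_t^\star\|\le(1-\mu\rho)\|w_{i-1}-w_t^\star\|+\mu\|\nabla\widehat J(w_t^\star)\|+\mu\|\nu_i\|.$$

Take $L^2$ norms and iterate. Since $(1-\mu\rho)^{n_0}\le1/M$, this proves (12). ∎

## Appendix D: Proof of Theorem 2

All labels in this proof equal $d_0$. Put

$$g(s)=q'(s,d_0),\qquad g_{\rm o}(s)=\frac{g(s)-g(-s)}2,\qquad\eta=\min\Big\{\frac12,\ \frac{\rho R}G,\ \sqrt{\frac\rho{4\delta}}\Big\}.$$

By Assumption 1, $g_{\rm o}$ is odd, nondecreasing, and positive on $(0,\infty)$.

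Let $t_0=\max\{1,\lfloor T/2\rfloor\}$. Then $T/4\le t_0\le T$ and $2t_0\le t$. Each of the last $2t_0$ tasks has weight $\lambda^{t-v}\ge1/4$. Indeed, for $1/2\le\lambda<1$ we have $2t_0\le1/(1-\lambda)$ and $\lambda^{1/(1-\lambda)}\ge1/4$.

Call the last $t_0$ tasks the *query tasks*. Their total weight in (2) is $\omega_0\ge1/16$.

**Step 1: Cells.** Let $j$ attain the maximum in (5), and write $h=h_j$. Comparison with $j=1$ gives $h\le m\sqrt j$. Among $j$ sets attaining (4), keep $j'\ge j/\log_2(2K)$ whose sizes lie in one dyadic range $[s,2s)$. In particular, $j's\le K$.

Let $\tau=\min\{t_0,\lceil m/h\rceil\}$, with $\tau=t_0$ if $h=0$. Then $\tau h\le m+h$. Among the $t_0$ tasks preceding the query tasks, choose $\lfloor t_0/\tau\rfloor\ge T/(8\tau)$ disjoint blocks of $\tau$ consecutive tasks.

A *cell* $\gamma$ is the product of a retained set and one of these blocks. Its weight in (2) is $\omega_\gamma\ge s\tau/(4KT)$.

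The *interface* $Z_\gamma$ of a cell consists of the states of its agents just before and just after the block, and all bits sent over the boundary links of its set during the block. Its length in bits is at most

$$2sM(2m+\tau h)\le B\triangleq6sM(m+h).$$

Set $M'=\lceil M/2\rceil$ and $n=\lceil48s(m+h)\rceil$. Then

$$nM'\ge4B,\qquad n\le49s(m+h)\le98Km\log_2(2K)\le M-M'. \tag{23}$$

**Step 2: A random instance.** Split vectors as $w=\mathrm{col}\{w^{[1]},w^{[2]}\}$, with $w^{[2]}\in\mathbb R^{M'}$. For each cell, draw an $M'\times n$ matrix $Y_\gamma$ with independent uniform entries $\pm1/\sqrt{M'}$, and denote its columns by $y_{\gamma,i}$. Draw an index $a$ uniformly from $\{1,\ldots,n\}$. All these draws are independent. The regressors are as follows.

- In cell $\gamma$, $u=\pm\eta\,\mathrm{col}\{e_i,y_{\gamma,i}\}$, with a uniform sign and a uniform index $i\le n$.
- In the query tasks, $u=\eta\,\mathrm{col}\{e_a,0\}$ at every agent.
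- Everywhere else, $u=0$.

Before the query tasks, every risk is minimized at zero. During them, all agents have the same risk. Thus each task has a common minimizer. Strong convexity gives

$$\|w_t^\star\|\le\|\nabla J_t^{\rm glob}(0)\|/\rho\le\eta G/\rho\le R.$$

Define

$$y=\frac1n\sum_\gamma\omega_\gamma\,y_{\gamma,a}.$$

The columns are independent centered unit vectors. Hence

$$\mathbb E\|y\|^2=\frac1{n^2}\sum_\gamma\omega_\gamma^2\gtrsim\frac{j'\tau}{K^2T(m+h)^2}\gtrsim\frac\Phi{\log(2K)}. \tag{24}$$

There are two cases in the last step. If $\tau=t_0$, use $\tau\ge T/4$ and $(m+h)^2\le2[m^2+Th(m+h)]$. Otherwise, use $\tau=\lceil m/h\rceil\ge(m+h)/(2h)$.

**Step 3: The minimizer reveals $y$.** Let $\xi$ be the unique solution of

$$\rho\xi+\omega_0\eta\,g(\eta\xi)+\frac\eta n\Big(\sum_\gamma\omega_\gamma\Big)g_{\rm o}(\eta\xi)=0.$$

It depends neither on the matrices $Y_\gamma$ nor on $a$. The left side has derivative at least $\rho$ everywhere, and at most $\rho+\delta$ on $[-R,R]$. Therefore

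$$\frac{\eta|g(0)|}{16(\rho+\delta)}\le|\xi|\le R.$$

It follows that $\beta\triangleq\eta\,g_{\rm o}(\eta\xi)$ satisfies $|\beta|\gtrsim1$.

Let $w^\circ=\mathrm{col}\{\xi e_a,0\}$. At this point, the cell regressors with $i\ne a$ contribute nothing to the gradient, because $g_{\rm o}(0)=0$. By the choice of $\xi$,

$$\nabla J_t^{\rm glob}(w^\circ)=\mathrm{col}\{0,\beta y\}.$$

Strong convexity then gives $\|w_t^\star-w^\circ\|\le|\beta|\|y\|/\rho$.

On the ball of radius $R$, the map $w\mapsto\nabla J_t^{\rm glob}(w)-\rho w$ has Lipschitz constant at most $2\delta\eta^2\le\rho/2$. Its second block equals $-\rho(w_t^\star)^{[2]}$ at $w_t^\star$, and $\beta y$ at $w^\circ$. Hence

$$\|\rho(w_t^\star)^{[2]}+\beta y\|\le\tfrac12|\beta|\|y\|.$$

Fix an agent $k$ and put $\widehat y=-\rho\,w_{k,t}^{[2]}/\beta$. The triangle inequality gives

$$\frac\rho{|\beta|}\|w_{k,t}-w_t^\star\|\ge\|\widehat y-y\|-\tfrac12\|y\|. \tag{25}$$

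**Step 4: No strategy can estimate $y$ accurately.** Condition on the randomness of the strategy, and on the signs and indices used to draw the samples. These are independent of $(\{Y_\gamma\},a)$. The execution is now a deterministic function of $(\{Y_\gamma\},a)$.

Let $Z$ be the collection of all interfaces. Before the query tasks, the data outside the cells are fixed. Everything computed there is therefore a function of $Z$, and so are all states at the start of the query tasks. Thus $\widehat y$ is a function of $(Z,a)$. Moreover, $a$ is independent of $(\{Y_\gamma\},Z)$.

We claim that the matrices $Y_\gamma$ remain independent given $Z$. Fix a possible value $\bar Z$. Run cell $\gamma$ in isolation, using the initial states and incoming bits recorded in $\bar Z_\gamma$. Let $A_\gamma(\bar Z_\gamma)$ be the set of matrices for which it produces the recorded outgoing bits and final states. Then

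$$Z=\bar Z\quad\Longleftrightarrow\quad Y_\gamma\in A_\gamma(\bar Z_\gamma)\ \text{ for every }\gamma. \tag{26}$$

The forward implication is immediate. For the converse, follow the schedule and suppose that all interface bits so far agree with $\bar Z$. If a cell produces the next one, it agrees by the definition of $A_\gamma$. Otherwise it is computed from fixed data and earlier interface bits, so it is the same as in an execution that produced $\bar Z$. This proves (26).

By (26), given $Z$ the matrices are independent, and $Y_\gamma$ is uniform on $A_\gamma(Z_\gamma)$. This conditional law depends only on $Z_\gamma$. Hence the mutual information, in bits, satisfies

$$I(Y_\gamma;Z)=I(Y_\gamma;Z_\gamma)\le B.$$

Let $\epsilon_1,\ldots,\epsilon_{nM'}$ be the signs of the entries of $Y_\gamma$. Pinsker's inequality, the independence of these signs, and (23) give

$$\sum_i\mathbb E\big(\mathbb E[\epsilon_i\mid Z]\big)^2\le2\ln2\sum_iI(\epsilon_i;Z)\le2B\ln2\le0.36\,nM'.$$

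The average conditional variance of a sign is therefore at least $0.64$. Conditional variances add over the cells, and $a$ selects a uniform column. Consequently,

$$\mathbb E\|\widehat y-y\|^2\ge\mathbb E\big\|y-\mathbb E[y\mid Z,a]\big\|^2\ge\frac{0.64}{n^2}\sum_\gamma\omega_\gamma^2=0.64\,\mathbb E\|y\|^2.$$

Remove the conditioning and take $L^2$ norms in (25). With (24), this gives

$$\mathbb E\|w_{k,t}-w_t^\star\|^2\ge(0.3\,\beta/\rho)^2\,\mathbb E\|y\|^2\gtrsim\frac\Phi{\log(2K)}.$$

This holds for every $k$, on average over the instance. It therefore bounds the supremum in (3).

The same argument applies with $j=j'=1$. The only set is then the whole network, so all agents have identical distributions, and the bound is $\gtrsim(Km)^{-2}$.

**Step 5: The statistical term.** Let $\alpha=1/(4\sqrt{KDt_0})$, and consider two new instances. In the last $t_0$ tasks, every agent has $u=\eta e_1$ with probability $(1\pm\alpha)/2$, and $u=-\eta e_1$ otherwise. Earlier regressors are zero.

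The two global costs are mirror images, so their minimizers are opposite vectors. Their norm is at most $R$ and at least $\omega_0\eta|g(0)|\alpha/(\rho+\delta)$.

The Kullback–Leibler divergence between the two laws of the entire data set is at most $3\alpha^2KDt_0=3/16$ nats. Their total variation distance is thus below $1/2$. Le Cam's two-point argument gives an error $\gtrsim\alpha^2\gtrsim1/(KDT)$, even for an estimator that sees all the data. Combining this with Step 4 proves (13). ∎

## Appendix E: Proof of Lemma 3

The index $j=1$ contributes $(Km)^{-2}$ to (5). For $j\ge2$, the smallest of $j$ disjoint nonempty sets has at most $K/j\le K/2$ agents.

(a) By connectedness, that set has a boundary link, so $h_j\ge cj/K$. Hence

$$\frac j{m^2+Th_j(m+h_j)}\le\frac j{m^2+Tmcj/K}\le\frac K{m^2+Tmc},$$

which proves (15).

On the ring, arcs of length $\lfloor K/j\rfloor$ give $h_j\le4cj/K$. There are three cases.

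- If $c\le m$, the ratio at $j=K$ is at least $K/(m^2+20Tmc)$.
- If $m<c\le Km$, take $j=\lfloor Km/c\rfloor\ge Km/(2c)$. Then $h_j\le4m$, and the ratio is at least $K/(42Tmc)$.
- If $c>Km$, the first term of (15) dominates the second.

(b) The smallest set now gives $h_j\ge\kappa c\sqrt{j/K}$. With $x=j/K$, the ratio in (5) is at most

$$\frac{K}{m^2/x+T\kappa cm/\sqrt x+T\kappa^2c^2},$$

which is largest at $x=1$. This proves the upper bound. The lower bound follows from the indices $j=1$ and $j=K$, since $h_K\le\Delta c$. ∎
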